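\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\labelenumi}{\textbf{\roman{enumi}.}}

\begin{document}
\title{Subadditivity of the Value of Service Rate Flexibility in an Infinite Horizon $M/M/s$ Admission Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $M/M/s$ queue with one customer class, admission control and convex holding cost has a basic service rate, to which a menu of faster rates may be added. The value of a menu is the resulting increase in optimal profit. We prove that over an infinite horizon this value is a fractionally subadditive function of the menu. In particular, a set of rates is never worth more than the sum of their separate values. The result holds for discounted profit from every initial state and for average profit, with payment at admission or at departure. It fails over a finite horizon and cannot be strengthened to submodularity. For one server and average profit, we also determine up to an additive constant the worst ratio between the value of a menu and that of its best single rate. Over all systems that optimally reject a fraction $p$ of arrivals at the basic rate, this ratio is $\ln(1/p)/\sqrt3+O(1)$. Along the way we show that enlarging a menu can lower the optimal admission threshold.
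\end{abstract}

\section{Introduction}

A firm that turns away orders during congestion can often reduce its losses by acquiring the ability to work faster. Each faster mode of operation, such as an overtime agreement or another machine setting, usually has to be arranged and paid for separately. The firm must therefore decide which modes to have before it decides when to use them.

\citet{DB} measure the benefit of such modes in an $M/M/1$ queue. They define the value of service rate flexibility as the optimal profit under joint admission and service control, less the optimal profit under admission control at the lowest rate. Their set of rates is fixed. Here we let it vary and ask how the values of different rates combine. Can several rates, each worth little on its own, be worth much together?

Two effects work against each other. The rates compete, since each relieves congestion that another could have relieved. They also cooperate, since admitting one more customer may become profitable only when the savings from several rates are added up. Over a finite horizon the second effect can dominate by an arbitrarily large factor, as we show by example.

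Our first main result is that over an infinite horizon it never dominates. For any number of servers, one customer class and convex holding cost, the value of flexibility is fractionally subadditive in the set of faster rates. Hence, if no single rate is worth its installation fee, then no set of rates is worth the sum of their fees. It also follows that the best $m$ out of $k-1$ faster rates secure at least a fraction $m/(k-1)$ of the total value. The comparison with a system that has only one rate is essential. Once a second rate is installed, two further rates can be arbitrarily strong complements.

Our second main result, for one server and average profit, replaces the number of rates by a quantity that can be observed before any flexibility is bought. Let $p$ be the fraction of arrivals rejected by the optimally controlled inflexible system. The best single faster rate secures at least $p/(1+p)$ of the value of any menu. The worst ratio of the value of a menu to that of its best rate is $\ln(1/p)/\sqrt3+O(1)$. At a fixed load, the ratio is bounded if and only if the arrival rate exceeds the basic service rate.

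Most work on these control problems concerns the form of the optimal policy. Admission thresholds go back to \citet{Naor}, and monotone service rates to \citet{Crabill} and \citet{Lippman}. \citet{GH} compute optimal state dependent rates and compare them with a static rate. \citet{AS}, \citet{AH} and \citet{YC} control arrivals and service together. The usual tool for structural and comparative results is to propagate an inequality through value iteration, as in \citet{Koole} and \citet{Cil}. This cannot be done with subadditivity, because the iterates violate it.

A second line of work bounds the loss from using few prices or speeds. \citet{WAT} compare static and dynamic speed scaling. \citet{BES} and \citet{BE} prove constant factor guarantees for a static price, in loss systems and in queues respectively. \citet{KR} and \citet{QV} study policies with two prices or arrival rates in asymptotic regimes. These results concern total performance or its distance from a fluid bound. A constant factor guarantee for total profit gives none for the value of flexibility, which may be an arbitrarily small part of the profit. Indeed, we show that no constant guarantee holds for it.

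Values of sets of options have been studied in other settings. \citet{SW} show that the links of a long chain are complements in process flexibility design, and \citet{BGS} study the selection of actuators for general Markov decision processes. The class of set functions that appears here comes from combinatorial auctions, where it is also called XOS \citep{LLN,Feige}.

The closest work is \citet{DB}, from which we take the model and the definition of value. They prove that the value increases with congestion and that flexibility raises the admission threshold above that of the inflexible system. They also give a sufficient condition for the value to vanish. More recently, \citet{KKS} evaluate a temporary option to choose between two rates. Both papers compare one flexible system with one inflexible system, and we know of no earlier subadditivity result for menus of service rates. Our analysis also adds to two of the results of \citet{DB}. It shows that further flexibility can lower the admission threshold, and it gives a condition for zero value that is both necessary and sufficient.

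Section \ref{sec:model} presents the model and compares the thresholds of different menus. Section \ref{sec:value} proves fractional subadditivity under discounting. Section \ref{sec:average} treats average profit and the best single rate, and Section \ref{sec:depart} treats payment at departure. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:concl} lists some open questions.

\section{Model Description}\label{sec:model}

Customers arrive at $s\ge1$ exponential servers in a Poisson stream of rate $\lambda>0$. Each arrival is either rejected, or admitted for a reward $R>0$. With $x$ customers present, $b(x)=\min\{x,s\}$ servers are busy and holding cost accrues at rate $h(x)$. The function $h$ is nondecreasing, convex and not constant. We write $\Delta h(x)=h(x+1)-h(x)$.

The possible service rates are $0<\mu_1<\dots<\mu_k$, where $k\ge2$. A server working at rate $\mu_j$ costs $c_j$ per unit time and an idle server costs $c_1$. Switching is free. The slopes $\zeta_j=(c_j-c_{j-1})/(\mu_j-\mu_{j-1})$ satisfy $0\le\zeta_2\le\dots\le\zeta_k$. By subtracting constants we take $c_1=h(0)=0$. The model of \citet{DB} is the case $s=1$.

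A \emph{menu} is a set $S\subseteq J=\{2,\dots,k\}$. Under menu $S$, each busy server may use any rate with index in $\bar S=S\cup\{1\}$. A hat marks the quantities of the empty menu, which is the pure admission control problem.

\subsection{The Optimality Equations}

Profits are discounted at rate $\beta>0$. Let $v_S(x,i)$ be the optimal infinite horizon profit with $x$ customers present, where $i=1$ if an arrival awaits a decision and $i=0$ otherwise. Write $v_S(x)=v_S(x,0)$. The burden of one more customer and its truncation at $R$ are
\[
\Delta_S(x)=v_S(x)-v_S(x+1),\qquad D_S(x)=\min\{\Delta_S(x),R\},
\]
with $\Delta_S(-1)=D_S(-1)=0$. Let
\[
\ell_j(y)=\mu_jy-c_j,\qquad \psi_j=\ell_j-\ell_1,\qquad \phi_S=\max_{j\in\bar S}\ell_j .
\]
The function $\phi_S$ is convex, has slopes in $[\mu_1,\mu_k]$ and vanishes at $0$. The optimality equations are $v_S(x,1)=v_S(x)+R-D_S(x)$ and
\begin{equation}\label{opt}
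\beta v_S(x)=-h(x)+\lambda\bigl(R-D_S(x)\bigr)+b(x)\,\phi_S\bigl(\Delta_S(x-1)\bigr).
\end{equation}

No growth condition on $h$ is needed. The values are finite, since $-h(x)\le\beta v_S(x)\le\lambda R$. After uniformization at rate $\Lambda=\lambda+s\mu_k$, the action sets are finite and the rewards are bounded above. By the theory of negative dynamic programming \citep{Strauch}, the optimal value satisfies \eqref{opt}, maximizing actions form an optimal policy, and value iteration from zero converges.

\subsection{The Thresholds of Different Menus}

The first lemma is of a standard type. For $s=1$, its first part and the inequality $\Delta_T\le\hat\Delta$ are in \citet[Lemma 1 and Theorems 2 and 3]{DB}.

\begin{lemma}\label{lem:mono}
For every menu $S$, the function $\Delta_S$ is nonnegative and nondecreasing. If $S\subseteq T$ and every index in $T\setminus S$ exceeds every index in $S$, then $\Delta_T\le\Delta_S$. In particular, $\Delta_T\le\hat\Delta$ for every $T$.
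\end{lemma}

\begin{proof}
The burdens of the value iterates satisfy $\Delta^0=0$ and $(\Lambda+\beta)\Delta^{\tau+1}=F_S\Delta^\tau$, where
\begin{align}
F_Sy(x)&=\Delta h(x)+\lambda\bigl[\max\{y(x),R\}+\min\{y(x+1),R\}-R\bigr]+H(x),\label{vi}\\
H(x)&=s\mu_ky(x)-b(x+1)\phi_S(y(x))+b(x)\phi_S(y(x-1)).\nonumber
\end{align}
The operator $F_S$ preserves order and $F_S0\ge0$. Let $y$ be nonnegative and nondecreasing, and put $f_x=\phi_S(y(x))\ge0$. Then
\begin{align*}
H(x+1)-H(x)={}&\bigl[s\mu_k(y(x+1)-y(x))-b(x+2)(f_{x+1}-f_x)\bigr]\\
&+\bigl[2b(x+1)-b(x)-b(x+2)\bigr]f_x+b(x)(f_x-f_{x-1}).
\end{align*}
All three terms are nonnegative. Hence $F_Sy$ is nonnegative and nondecreasing, and the first claim follows by induction.

In the second claim, $\chi=\phi_T-\phi_S=\max_{j\in \bar T}(\ell_j-\phi_S)^+$ is nonnegative and nondecreasing. For $y$ as above,
\[
F_Ty(x)-F_Sy(x)=b(x)\chi(y(x-1))-b(x+1)\chi(y(x))\le0,
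\]
and induction gives $\Delta_T\le\Delta_S$.
\end{proof}

Define the \emph{capacity} $N_S=\min\{x\ge0:\Delta_S(x)>R\}$, which may be infinite. It is optimal to admit exactly when $x<N_S$, so $N_S-1$ is the admission threshold of \citet{DB}. It is also optimal to run all busy servers at the rate with index $j_S(x)$, the smallest maximizer of $\ell_j(\Delta_S(x-1))$ over $\bar S$. This index is nondecreasing in $x$.

We will work with the function whose burdens are the truncated ones,
\[
V_S(x)=v_S(0)-\sum_{z=0}^{x-1}D_S(z)=v_S(x)+d_S(x),\qquad d_S(x)=\sum_{z=0}^{x-1}\bigl(\Delta_S(z)-R\bigr)^+ .
\]
Here $0\le d_S\le\hat d$, and $d_S(x)=0$ if and only if $x\le N_S$. Therefore \eqref{opt} gives
\begin{equation}\label{cap}
\beta V_S(x)\ge-h(x)+\lambda\bigl(R-D_S(x)\bigr)+b(x)\,\phi_S\bigl(D_S(x-1)\bigr),
\end{equation}
with equality if and only if $x\le N_S$. If $N_S<\infty$, subtracting \eqref{opt} at $N_S+1$ from \eqref{opt} at $N_S$ also gives
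\begin{equation}\label{steep}
\Delta h(N_S)\ge\beta\Delta_S(N_S)>\beta R .
\end{equation}

\begin{theorem}\label{thm:thr}
Let $S\subseteq T$.
\begin{enumerate}
\item If every index in $T\setminus S$ exceeds every index in $S$, then $N_T\ge N_S$.
\item If $\phi_T(R)=\phi_S(R)$, then $N_T\le N_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part i follows from Lemma \ref{lem:mono}. For part ii, suppose that $n=N_S<N_T=m$. If $m<\infty$, then
\[
v_T(m)\ge v_T(n)-R(m-n)\ge v_S(n)-R(m-n)=V_S(m).
\]
This is impossible, because \eqref{opt} and the strict case of \eqref{cap} give
\[
\beta v_T(m)\le-h(m)+b(m)\phi_T(R)=-h(m)+b(m)\phi_S(R)<\beta V_S(m).
\]
If $m=\infty$, then $\Delta_T\le R$ and $v_T(x)\ge v_T(0)-Rx$. By \eqref{opt}, the function $h(x)-\beta Rx$ is bounded above. This contradicts \eqref{steep} and the convexity of $h$.
\end{proof}

The theorem is easiest to read when $\zeta_k\le R$, so that $\ell_j(R)$ is nondecreasing in $j$. Then a new top rate can only raise the admission threshold, and any other new rate can only lower it. Section \ref{sec:examples} shows that the decrease can be strict.

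\section{The Value of a Menu of Service Rates}\label{sec:value}

The value of menu $S$ is $\epsilon_S(x,i)=v_S(x,i)-\hat v(x,i)$. A family of weights $a_S\ge0$, $S\subseteq J$, is a \emph{fractional cover} of $T$ if $\sum_{S\ni j}a_S\ge1$ for every $j\in T$. A set function $f$ is \emph{fractionally subadditive} if $f(T)\le\sum_Sa_Sf(S)$ for every $T$ and every fractional cover of $T$.

To prove this property, we first study the truncated value and its increments,
\[
u_S=V_S-\hat V,\qquad e_S(x)=\hat D(x)-D_S(x).
\]
By Lemma \ref{lem:mono}, $u_S(x+1)-u_S(x)=e_S(x)\in[0,R]$. Since $u_S(0)=\epsilon_S(0,0)\ge0$, the function $u_S$ is nonnegative and nondecreasing. The true value is recovered from
\begin{equation}\label{back}
\epsilon_S(x,i)=u_S(x+i)+\hat d(x)-d_S(x).
\end{equation}
For $j=1,\dots,k$ define
\begin{align*}
L_ju(x)&=\beta u(x)-\lambda[u(x+1)-u(x)]+b(x)\mu_j[u(x)-u(x-1)],\\
A_j(x)&=-h(x)+\lambda\bigl(R-\hat D(x)\bigr)+b(x)\,\ell_j\bigl(\hat D(x-1)\bigr)-\beta\hat V(x).
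\end{align*}
The operator $L_j$ corresponds to the queue that admits everybody and serves at rate $\mu_j$. The function $A_j$ is the test quantity of policy improvement \citep{Howard}, evaluated at $\hat V$. In this notation \eqref{cap} says that
\begin{equation}\label{adv}
L_ju_S(x)\ge A_j(x)\qquad\text{for }j\in\bar S,
\end{equation}
with equality if $x\le N_S$ and $j=j_S(x)$. Taking $S=\emptyset$ shows that $A_1\le0$, with equality for $x\le\hat N$.

The next lemma supplies an inequality for the rates that are \emph{not} in the menu. It is the step that limits the cooperation of rates through admission.

\begin{lemma}\label{lem:key}
$L_ju_S(x)\ge0$ for every menu $S$, every $j\in\{1,\dots,k\}$ and every $x\ge0$.
\end{lemma}

\begin{proof}
Since $u_S$ is nondecreasing, $L_ju_S\ge L_1u_S$, so we may take $j=1$. For $x\le\hat N$ the claim follows from \eqref{adv}.

Let $x>\hat N$ and $\nu=b(x)\mu_1$. For $z\ge\hat N$ we have $e_S(z)=R-D_S(z)$, which is nonincreasing. Hence $e_S$ attains its maximum at some $z\le\hat N$, and $e_S(x)\le e_S(x-1)$. It follows that
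\[
L_1u_S(x)\ge\beta u_S(x)-(\lambda-\nu)e_S(x-1).
\]
This is nonnegative if $\lambda\le\nu$. Otherwise it is at least
\[
\beta u_S(z)-(\lambda-\nu)e_S(z)\ge\beta u_S(z)-\lambda e_S(z)+b(z)\mu_1e_S(z-1)=L_1u_S(z),
\]
which is nonnegative by the first case.
\end{proof}

\begin{theorem}\label{thm:xos}
In the infinite horizon discounted problem, the function $S\mapsto\epsilon_S(x,i)$ is fractionally subadditive for every state $(x,i)$.
\end{theorem}

\begin{proof}
Let $(a_S)$ be a fractional cover of $T$ and put $N=N_T\ge\hat N$. The value is monotone in the menu, so we may replace each $S$ by $S\cap T$ and assume that $S\subseteq T$. We prove three claims in turn.

\emph{(a) The function $U=\sum_Sa_Su_S-u_T$ is nonnegative for $x\le N+1$.}
Let $x\le N$ and $j=j_T(x)$, so that $L_ju_T(x)=A_j(x)$. By Lemma \ref{lem:key}, $L_ju_S(x)\ge0$ for all $S$. If $j=1$, then $A_j(x)\le0$. If $j\ge2$, then $L_ju_S(x)\ge A_j(x)^+$ for all $S\ni j$, and these sets have total weight at least one. In both cases
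\[
L_{j_T(x)}U(x)\ge0,\qquad x\le N .
\]
If $N<\infty$, then $e_T(N)=0$, so $U(N+1)\ge U(N)$. The minimum of $U$ on $\{0,\dots,N+1\}$ is thus attained at some $x\le N$, where $\beta U(x)\ge L_{j_T(x)}U(x)\ge0$.

If $N=\infty$, choose $C$ with $\beta(x^2+C)\ge\lambda(2x+1)$ for all $x$. Since $U$ has bounded increments, $U(x)+\eta(x^2+C)$ attains its minimum for every $\eta>0$. The same argument shows that this minimum is nonnegative, and we let $\eta\downarrow0$.

\emph{(b) The required inequality holds for $x\le N$.}
Let $j_0$ maximize $\ell_j(R)$ over $\bar T$. If $j_0\in\bar S$, then $N_S\ge N$ by Theorem \ref{thm:thr}(ii), so $d_S(x)=0$. When $j_0=1$, this applies to $S=\emptyset$ and gives $\hat d(x)=0$. When $j_0\ge2$, it applies to sets of total weight at least one. As $d_S\le\hat d$ for all $S$, in both cases
\[
\sum_Sa_S\bigl(\hat d(x)-d_S(x)\bigr)\ge\hat d(x)=\hat d(x)-d_T(x).
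\]
The claim follows from (a) and \eqref{back}.

\emph{(c) The required inequality holds for $x>N$.}
Let $j=j_T(x)$ and
\[
Q_S=\beta\epsilon_S(x,0)+b(x)\mu_j\bigl[\epsilon_S(x,0)-\epsilon_S(x-1,0)\bigr].
\]
The bracket equals $\hat\Delta(x-1)-\Delta_S(x-1)$, so $Q_S\ge0$. By \eqref{opt},
\[
\beta\epsilon_S(x,0)=\lambda e_S(x)+b(x)\bigl[\phi_S(\Delta_S(x-1))-\mu_1\hat\Delta(x-1)\bigr].
\]
Hence $Q_S\ge b(x)\psi_j(\hat\Delta(x-1))$ whenever $j\in\bar S$. Equality holds for $S=T$, because $e_T(x)=0$. In particular $Q_T=0$ if $j=1$. Thus $\sum_Sa_SQ_S\ge Q_T$ in all cases. For $Y(x)=\sum_Sa_S\epsilon_S(x,0)-\epsilon_T(x,0)$ this reads
\[
(\beta+b(x)\mu_j)\,Y(x)\ge b(x)\mu_j\,Y(x-1),
\]
and $Y(x)\ge0$ follows by induction from (b). Finally, $\epsilon_S(x,1)=\epsilon_S(x,0)+e_S(x)$ with $e_S(x)\ge0=e_T(x)$, which settles the case $i=1$.
\end{proof}

\begin{corollary}\label{cor:xos}
Fix a state and let $f(S)=\epsilon_S(x,i)$.
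\begin{enumerate}
\item $f(S\cup T)\le f(S)+f(T)$ for all menus $S$ and $T$.
\item The quantity $\frac1m\max_{|S|=m}f(S)$ is nonincreasing in $m=1,\dots,k-1$. Hence some menu of $m$ rates has value at least $\frac m{k-1}f(J)$.
\item There are shares $w_j\ge0$ with $\sum_{j\in J}w_j=f(J)$ and $\sum_{j\in S}w_j\le f(S)$ for all $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part i is immediate. For part ii, cover a set of size $m+1$ by its subsets of size $m$, each with weight $1/m$. Part iii follows by linear programming duality, as in \citet{Feige}, since the cheapest fractional cover of $J$ costs $f(J)$.
\end{proof}

Lemma \ref{lem:key} also determines when flexibility is worthless in an initially empty system. \citet[Theorem 4]{DB} show that $R\le\zeta_2$ is sufficient, and examine numerically how far it is from being necessary.

\begin{proposition}\label{prop:zero}
Let $s=1$ and $\hat N<\infty$. Then $\epsilon_J(0,0)=0$ if and only if
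\[
\hat\Delta(\hat N-1)\le\zeta_2\qquad\text{and}\qquad\phi_J(R)\le h(\hat N+1)+\beta\bigl(\hat v(\hat N)-R\bigr).
\]
\end{proposition}

\begin{proof}
If $u_J(0)=0$, then $L_1u_J\ge0$ gives $u_J\equiv0$ by induction on $x$. By \eqref{adv}, $A_j\le0$ for all $j$. Conversely, if all $A_j\le0$, the minimum argument in claim (a) applies to $-u_J$ and gives $u_J(0)=0$.

Now $A_j(0)=0$, and $A_j(x)=\psi_j(\hat\Delta(x-1))$ for $1\le x\le\hat N$. As $\min_{j\in J}c_j/(\mu_j-\mu_1)=\zeta_2$, these numbers are all nonpositive exactly under the first condition. For $x>\hat N$,
\[
A_j(x)=\ell_j(R)-h(x)-\beta\hat v(\hat N)+\beta R(x-\hat N).
\]
This decreases in $x$ by \eqref{steep}, and $x=\hat N+1$ gives the second condition.
\end{proof}

\section{The Average Reward Case}\label{sec:average}

We now evaluate a policy by the lower limit of its expected profit per unit time. In the discounted problem, $0\le\beta v_S(0)\le\lambda R$ and, by \eqref{opt}, $0\le\mu_1\Delta_S(x-1)\le\lambda R+h(x)$. These quantities therefore converge along some sequence $\beta\downarrow0$, for all $S$ and $x$. Write $g_S$ for the limit of $\beta v_S(0)$. In this section $\Delta_S$ denotes the limiting burden, and $D_S$, $e_S$, $N_S$ and $j_S$ are defined from it as before. Lemma \ref{lem:mono} remains valid, and
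\begin{equation}\label{avg}
g_S=-h(x)+\lambda\bigl(R-D_S(x)\bigr)+b(x)\,\phi_S\bigl(\Delta_S(x-1)\bigr).
\end{equation}
Since $h$ is unbounded, $N_S<\infty$.

Consider a stationary policy with finite capacity $N$, rate indices $j(x)$ and stationary distribution $\pi$. By detailed balance, its average profit equals
\begin{equation}\label{id}
\sum_{x=0}^N\pi_x\Bigl[-h(x)+\lambda\bigl(R-D(x)\bigr)+b(x)\ell_{j(x)}\bigl(D(x-1)\bigr)\Bigr]-\lambda\pi_N\bigl(R-D(N)\bigr)
\end{equation}
for any function $D$. Taking $D=D_S$ shows that the policy $(N_S,j_S)$ earns $g_S$. By the Abelian inequality no policy earns more, so $g_S$ is the optimal average profit.

The same identity shows that any solution of \eqref{avg} with a nonnegative nondecreasing burden has the constant $g_S$. Such a solution is unique. Indeed, the equation at $x$ determines $D_S(x)$ from $\Delta_S(x-1)$, and if $D_S(x)=R$, the equation at $x+1$ determines $\Delta_S(x)$.

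Let $\epsilon_S=g_S-\hat g$. Multiplying the inequality of Theorem \ref{thm:xos} by $\beta$ and passing to the limit gives the following result.

\begin{theorem}\label{thm:avg}
The function $S\mapsto\epsilon_S$ is fractionally subadditive, and Corollary \ref{cor:xos} holds for it.
\end{theorem}

\subsection{The Value of the Best Single Rate}

For the rest of the section let $s=1$, $\rho=\lambda/\mu_1$ and $n=\hat N$. The inflexible system has stationary distribution $\hat\pi_x\propto\rho^x$ on $\{0,\dots,n\}$. Its rejection probability is
\[
p=\hat\pi_n=1/W_n,\qquad\text{where }W_x=1+\rho^{-1}+\dots+\rho^{-x}.
\]
Put $\epsilon^*=\max_{j\in J}\epsilon_{\{j\}}$. Let $\Gamma(\rho,n)$ be the smallest constant such that $\epsilon_J\le\Gamma(\rho,n)\,\epsilon^*$ in every single server system with the given $\rho$ and $n$. The number of rates, the faster rates, their costs, $R$ and $h$ are otherwise arbitrary.

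Write $[i]=1+\rho+\dots+\rho^{i-1}$, with $[0]=0$, and define
\[
K(\rho,n)=\sum_{m=1}^n\kappa_m,\qquad\kappa_m=\max_{m\le l\le n}\kappa_{m,l},\qquad
\kappa_{m,l}=\frac{\sum_{i=m}^l[i]}{\sum_{i=1}^l\rho^{m-i}[i]^2}.
\]

\begin{theorem}\label{thm:one}
For one server and the average criterion, the following hold.
\begin{enumerate}
\item $K(\rho,n)\le\Gamma(\rho,n)\le\min\{K(\rho,n)+6,\ 1+1/p\}$. For $n\ge1$, the lower bound is approached with linear holding cost and $n$ faster rates.
\item There is an absolute constant $C$ such that $\Gamma(\rho,n)\le\frac1{\sqrt3}\ln\frac1p+C$ for all $\rho>0$, and $\Gamma(\rho,n)\ge\frac1{\sqrt3}\ln\frac1p-C$ for all $\rho\ge1$.
\item If $\rho<1$, then $\Gamma(\rho,n)\ge K(\rho,n)\ge(1-\rho)^2n$.
\end{enumerate}
\end{theorem}

Every $p\in(0,1)$ arises from some pair $(\rho,n)$ with $\rho\ge1$. By part ii, the worst ratio among systems with rejection probability $p$ is therefore $\ln(1/p)/\sqrt3+O(1)$.

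Before the proof we collect some consequences of \eqref{avg} and establish two lemmas. The equations at $N_S$ and $N_S+1$ give
\begin{equation}\label{capform}
h(N_S)\le\phi_S(R)-g_S<h(N_S+1).
\end{equation}
The test quantities are now $A_j(x)=\psi_j(\hat\Delta(x-1))$ for $1\le x\le n$, and $A_j(x)=\ell_j(R)-h(x)-\hat g$ for $x>n$. As in \eqref{adv},
\begin{equation}\label{adv2}
A_j(x)\le\epsilon_S-\lambda e_S(x)+\mu_je_S(x-1),\qquad j\in\bar S,\ x\ge1 .
\end{equation}
By \eqref{id} with $D=\hat D$, a policy with capacity $N\ge n$ earns
\begin{equation}\label{gain}
\hat g+\sum_{x=1}^N\pi_xA_{j(x)}(x).
\end{equation}
For $0\le x\le n$, let $G_S(x)=\phi_S(\Delta_S(x-1))-\mu_1\Delta_S(x-1)\ge0$. Subtracting \eqref{avg} for the empty menu from \eqref{avg} for $S$ gives
\[
G_S(x)=\epsilon_S-\lambda e_S(x)+\mu_1e_S(x-1).
\]
Averaging this under $\hat\pi$ yields the first relation below. The second follows from $G_S\ge0$ by induction on $x\le n$, and from the fact that $e_S$ is nonincreasing for $x\ge n$:
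\begin{equation}\label{bounds}
\sum_{x=0}^n\hat\pi_xG_S(x)=\epsilon_S-\lambda pe_S(n)\le\epsilon_S,\qquad
\lambda e_S(x)\le\epsilon_SW_{\min\{x,n\}}\le\frac{\epsilon_S}p .
\end{equation}

We next rewrite $K$. Let $y_0=0$ and $y_{x+1}=y_x+[n-x]$ for $0\le x<n$. For $0\le t<n$ and $0\le x\le n$, put
\[
Z_t=\sum_{z=0}^n\hat\pi_z(y_z-y_t)^+,\qquad\alpha(x)=\max_{0\le t<n}\frac{(y_x-y_t)^+}{Z_t},
\]
with $\alpha(0)=0$ if $n=0$. Since $\sum_{x\ge z}\hat\pi_x=\hat\pi_z[n-z+1]$, summation by parts gives $Z_t=\sum_{z>t}\hat\pi_z[n-z+1]^2$. Hence $\hat\pi_x(y_x-y_t)/Z_t=\kappa_{n-x+1,\,n-t}$ for $t<x$, and
\begin{equation}\label{Kalpha}
K(\rho,n)=\sum_{x=0}^n\hat\pi_x\alpha(x).
\end{equation}

The first lemma uses the convexity of $h$ to turn the average bound in \eqref{bounds} into a pointwise bound.

\begin{lemma}\label{lem:shape}
$G_{\{j\}}(x)\le\epsilon_{\{j\}}\,\alpha(x)$ for $j\in J$ and $0\le x\le n$.
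\end{lemma}

\begin{proof}
We omit the subscript $\{j\}$, so that $G(x)=\psi_j(\Delta(x-1))^+$. We first show that the nonnegative slopes $\sigma(x)=(G(x+1)-G(x))/[n-x]$, $0\le x<n$, are nondecreasing.

Fix $x\le n-2$ with $\sigma(x)>0$. Then $\psi_j(\Delta(x))>0$, so $\phi=\ell_j$ on $[\Delta(x),\infty)$. By \eqref{avg},
\[
\omega(z):=\phi(\Delta(z))-\phi(\Delta(z-1))=\Delta h(z)+\lambda\bigl(D(z+1)-D(z)\bigr)\ge\Delta h(z).
\]
Let $r=\lambda/\mu_j<\rho$ and $i=n-x-1$. Since $D=\Delta$ below $n$, we have $\omega(z)=\Delta h(z)+r\omega(z+1)$ for $x\le z\le n-2$. By convexity of $h$, it follows that $\omega(x+1)\ge(1+r+\dots+r^{i-1})\Delta h(x)$. Therefore
\[
\omega(x)\le\frac{1+r+\dots+r^i}{1+r+\dots+r^{i-1}}\,\omega(x+1)\le\frac{[i+1]}{[i]}\,\omega(x+1),
\]
because the first fraction is increasing in $r$. Moreover, $G(z+1)-G(z)\le(1-\mu_1/\mu_j)\,\omega(z)$ at $z=x$, and equality holds at $z=x+1$. Thus $\sigma(x)\le\sigma(x+1)$.

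As $G(0)=0$, we can now write $G(x)=\sum_{t<n}\gamma_t(y_x-y_t)^+$ with all $\gamma_t\ge0$. Consequently
\[
G(x)\le\alpha(x)\sum_t\gamma_tZ_t=\alpha(x)\sum_z\hat\pi_zG(z),
\]
and \eqref{bounds} completes the proof.
\end{proof}

In the second lemma, all implied constants are absolute.

\begin{lemma}\label{lem:K}
If $\rho\ge1$, then $K(\rho,n)=\frac1{\sqrt3}\ln W_n+O(1)$. If $\rho<1$, then
$(1-\rho)^2n\le K(\rho,n)\le\frac1{\sqrt3}\ln W_n+O(1)$.
\end{lemma}

\begin{proof}
For $i\ge m$, the terms with index $i$ in the numerator and denominator of $\kappa_{m,l}$ have ratio $\rho^{i-m}/[i]$, which decreases in $i$. Hence
\begin{equation}\label{mediant}
\kappa_m\le\frac1{[m]},\qquad\kappa_{m,l}\le\max\Bigl\{\kappa_{m,2m},\frac{\rho^m}{[2m]}\Bigr\}\quad\text{for }l>2m .
\end{equation}
Let $\xi=|\ln\rho|$ and $m_0=\min\{n,\lfloor1/\xi\rfloor\}$, with $m_0=n$ if $\xi=0$. For $m\le m_0$ and $m\le l\le2m$, every power of $\rho$ that occurs is $1+O(m\xi)$. Thus
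\[
\kappa_{m,l}=\frac{3(l^2-m^2)}{2l^3}+O(\xi+m^{-2}),\qquad\frac{\rho^m}{[2m]}=\frac1{2m}+O(\xi).
\]
The main term of $\kappa_{m,l}$ has maximum $1/(\sqrt3m)$, attained at $l=\sqrt3m$. So $\kappa_m\le1/(\sqrt3m)+O(\xi+m^{-2})$. If $2m\le n$, the choice $l=\lceil\sqrt3m\rceil$ gives the matching lower bound. Summing,
\begin{equation}\label{head}
\sum_{m\le m_0}\kappa_m=\tfrac1{\sqrt3}\ln(1+m_0)+O(1)=\tfrac1{\sqrt3}\ln W_{m_0}+O(1).
\end{equation}
This proves the logarithmic estimates if $m_0=n$. Suppose that $m_0<n$, so that $m\xi>1$ for $m>m_0$.

\emph{Case 1: $\rho>1$.} By \eqref{mediant}, $\kappa_m\le(\rho-1)\rho^{-m}/(1-e^{-1})$ for $m>m_0$, and these terms sum to $O(1)$. Also $W_{m_0}\le W_n\le W_{m_0}/(1-e^{-1})$. The claim follows from \eqref{head}.

\emph{Case 2: $\rho<1$.} There are fewer than $5/\xi$ indices with $1<m\xi<5$. Each has $\kappa_m\le\xi/(1-e^{-1})$ by \eqref{mediant}, so together they contribute $O(1)$. Since $\ln W_n\ge\ln W_{m_0}+(n-m_0)\xi$, it suffices to show that $\kappa_m\le\xi/\sqrt3$ when $m\xi\ge5$. As $\kappa_m\le1$, we may assume $\xi\le\sqrt3$.

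Put $t=l-m+1$. The numerator of $\kappa_{m,l}$ is at most $t/(1-\rho)$. Using $(1-\rho^i)^2\ge1-2\rho^i$, the denominator is at least
\[
\frac{\rho^{1-t}}{(1-\rho)^3}\bigl[1-\rho^l-2l(1-\rho)\rho^l\bigr].
\]
The bracket is at least $1-(1+2l\xi)e^{-l\xi}\ge1-11e^{-5}>0.92$. Furthermore, $t\rho^t\le1/(e\xi)$ and $(1-\rho)^2/\rho=2\cosh\xi-2\le1.3\,\xi^2$. Hence $\kappa_{m,l}\le1.3\,\xi/(0.92\,e)<\xi/\sqrt3$.

Finally, for every $\rho<1$ and every $m\le n$, we have $\kappa_m\ge\kappa_{m,m}\ge[m]^{-2}\ge(1-\rho)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Parts ii and iii follow from part i and Lemma \ref{lem:K}, so we prove part i.

For the upper bounds, let $N$, $j(x)$ and $\pi$ belong to the optimal policy for menu $J$, and put $\mu(x)=\mu_{j(x)}$. By \eqref{gain}, $\epsilon_J=\sum_{x=1}^N\pi_xA_{j(x)}(x)$. Write $e_j$ and $G_j$ for $e_{\{j\}}$ and $G_{\{j\}}$, with $e_1=G_1=0$.

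From \eqref{adv2} and \eqref{bounds}, $A_j(x)\le\epsilon^*(1+\mu_j/(\lambda p))$. Since $\sum_{x\ge1}\pi_x\mu(x)\le\lambda$, we obtain $\epsilon_J\le(1+1/p)\epsilon^*$. For the other upper bound, we split the sum at $n$ and put $q=\sum_{x>n}\pi_x$.

\emph{(a) States $x\le n$.} By Lemma \ref{lem:shape} and \eqref{bounds},
\[
A_j(x)\le G_j(x)+(\mu_j-\mu_1)e_j(x-1)\le\epsilon^*\Bigl[\alpha(x)+\frac{\mu_j-\mu_1}\lambda W_{x-1}\Bigr].
\]
The ratio $\pi_x/\hat\pi_x$ is nonincreasing, and $\alpha$ is nonnegative and nondecreasing. Chebyshev's sum inequality and \eqref{Kalpha} give $\sum_{x\le n}\pi_x\alpha(x)\le K(\rho,n)$. By detailed balance,
\[
\sum_{x=1}^n\pi_x\frac{\mu(x)-\mu_1}\lambda W_{x-1}=\sum_{x=1}^n\bigl[\pi_{x-1}W_{x-1}-\pi_x(W_x-1)\bigr]\le1-q .
\]
These states therefore contribute at most $(K(\rho,n)+1-q)\epsilon^*$.

\emph{(b) States $x>n$.} Assume $q>0$. Since $\pi_{x-i}\ge\rho^{-i}\pi_x$, we have $\pi_x\le1/W_x\le p$ for $x\ge n$. Let $\theta_j=1+(\mu_j-\lambda)^+/(\lambda p)$. The states $x>n$ with $\mu(x)>\lambda$ form an interval, and $\pi_x(\mu(x)-\lambda)=\lambda(\pi_{x-1}-\pi_x)$. Telescoping gives
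\begin{equation}\label{theta}
\sum_{x>n}\pi_x\theta_{j(x)}\le q+1 .
\end{equation}
By \eqref{adv2} and \eqref{bounds},
\begin{equation}\label{upper}
A_j(x)\le\epsilon^*\theta_j+\lambda\bigl[e_j(x-1)-e_j(x)\bigr],\qquad x>n .
\end{equation}
For fixed $j$ the last terms are nonnegative, and their sum over $x>n$ is at most $\epsilon^*/p$.

Let $x^*$ be the first state with $\sum_{n<x\le x^*}\pi_x\ge q/2$, and let $j^*=j(x^*)$. Then $p(x^*-n)\ge q/2$. For $n<x\le x^*$, the function $\ell_{j^*}-\ell_{j(x)}$ is nondecreasing, and it is nonnegative at $\Delta_J(x^*-1)\le R$. Hence $A_{j(x)}(x)\le A_{j^*}(x)$. Using \eqref{upper} and $\pi_x\le p$,
\[
\sum_{n<x\le x^*}\pi_xA_{j(x)}(x)\le\epsilon^*\Bigl[1+\theta_{j^*}\sum_{n<x\le x^*}\pi_x\Bigr].
\]
For $x>x^*$, average \eqref{upper} over the states $n+1,\dots,x$, on which $A_j$ is nonincreasing. This gives
\[
A_j(x)\le\epsilon^*\Bigl[\theta_j+\frac1{p(x-n)}\Bigr]\le\epsilon^*\Bigl[\theta_j+\frac2q\Bigr].
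\]
The states above $x^*$ have probability at most $q/2$, so
\[
\sum_{x>x^*}\pi_xA_{j(x)}(x)\le\epsilon^*\Bigl[1+\sum_{x>x^*}\pi_x\theta_{j(x)}\Bigr].
\]
By the choice of $x^*$ and the monotonicity of $j(x)$, we also have $\theta_{j^*}\sum_{n<x<x^*}\pi_x\le\sum_{x\ge x^*}\pi_x\theta_{j(x)}$. By \eqref{theta}, the states above $n$ thus contribute at most $(2q+4)\epsilon^*$. Together with (a), this proves $\epsilon_J\le(K(\rho,n)+6)\epsilon^*$.

\emph{(c) The lower bound.} Let $n\ge1$, and take $\mu_1=1$, $\lambda=\rho$, $h(x)=x$ and $R=y_n$. Since $[i]=1+\rho[i-1]$, equation \eqref{avg} for the empty menu is solved by
\[
\hat g=R-n,\qquad\hat\Delta(x-1)=y_x\ \ (x\le n),\qquad\hat\Delta(x-1)=R+x-n\ \ (x>n).
\]
Thus $\hat N=n$. We choose the faster rates to have equal separate values to first order, in the manner of the equal revenue examples of auction theory \citep{HN}. For $\delta>0$ and $0\le t<n$, let
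\[
\mu_{t+2}=1+\frac\delta{Z_t},\qquad c_{t+2}=\frac{\delta y_t}{Z_t},\qquad\text{so that}\quad\psi_{t+2}(y)=\delta\,\frac{y-y_t}{Z_t}.
\]
The rates increase because $Z_t$ decreases. Also $\zeta_2=0$, and for $t\le n-2$ the lines $\psi_{t+2}$ and $\psi_{t+3}$ cross at $\zeta_{t+3}=\sum_{z>t}\hat\pi_zy_z/\sum_{z>t}\hat\pi_z$. These numbers increase in $t$, so the service cost is convex.

For small $\delta$ we have $\phi_J(R)-\hat g<n+1$. Then $N_S=n$ for every $S$, by \eqref{capform} and Lemma \ref{lem:mono}. Hence $g_S$ is the maximum of \eqref{gain} over the finitely many policies with capacity $n$. For each of them $\pi\to\hat\pi$ as $\delta\downarrow0$, while $A_j(x)/\delta$ does not depend on $\delta$. For nonempty $S$ it follows that
\[
\frac{\epsilon_S}\delta\longrightarrow\sum_{x=0}^n\hat\pi_x\max_{t:\,t+2\in S}\frac{(y_x-y_t)^+}{Z_t}.
\]
The limit is $1$ for every singleton, and it is $K(\rho,n)$ for $S=J$ by \eqref{Kalpha}.
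\end{proof}

\begin{corollary}\label{cor:load}
For one server and the average criterion, the following hold.
\begin{enumerate}
\item If $\rho>1$, then $\epsilon^*\ge\frac{\rho-1}{2\rho-1}\,\epsilon_J$ and $\sup_n\Gamma(\rho,n)=\frac1{\sqrt3}\ln\frac\rho{\rho-1}+O(1)$. If $\rho\le1$, then $\sup_n\Gamma(\rho,n)=\infty$.
\item The guaranteed fraction $m/(k-1)$ for the best $m$ rates cannot be increased, for any $1\le m\le k-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part i follows from Theorem \ref{thm:one}, since $W_n\uparrow\rho/(\rho-1)$ for $\rho>1$ and $W_n=n+1$ for $\rho=1$. For part ii, use the systems in (c) with $n=k-1$, and let $\delta\downarrow0$ and then $\rho\downarrow0$. The ratio $\epsilon_J/\epsilon^*$ tends to $k-1$, while $\epsilon_S\le|S|\epsilon^*$ by Theorem \ref{thm:avg}.
\end{proof}

For example, the main numerical study of \citet{DB} has $\lambda=10$ and $\mu_1=4$. At this load, one well chosen rate secures at least $3/8$ of the average value of any menu, for every reward and every convex holding cost.

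\section{Reward Collected at Departure Epochs}\label{sec:depart}

Suppose that $R$ is received when service ends. Let $X(t)$ be the number of customers present, and let $I(t)$ and $O(t)$ count admissions and departures. If $x$ customers are present initially, integration by parts gives, on almost every sample path,
\[
\int_{[0,\infty)}e^{-\beta t}\,dO(t)=x+\int_{[0,\infty)}e^{-\beta t}\,dI(t)-\beta\int_0^\infty e^{-\beta t}X(t)\,dt .
\]
Each policy therefore earns $Rx$ more than it would with payment at admission and holding cost function $z\mapsto h(z)+\beta Rz$. This function is again nondecreasing and convex, and the term $Rx$ cancels from the value of every menu. Hence Theorems \ref{thm:thr} and \ref{thm:xos} and Corollary \ref{cor:xos} hold unchanged. Proposition \ref{prop:zero} applies to the equivalent model.

Under the average criterion, $O(t)\le x+I(t)$ for every policy, and $O(t)-I(t)$ is bounded when the capacity is finite. The optimal profits $g_S$ are thus the same for both payment times. Theorems \ref{thm:avg} and \ref{thm:one} and Corollary \ref{cor:load} carry over.

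\section{Numerical Examples}\label{sec:examples}

Two single server examples show the limits of the results. Both have payment at admission and can be checked by hand.

\subsection{A Finite Horizon}

Let the rates be $(0.1,\,0.2,\,0.4,\,0.6)$, with costs $(0,\,0,\,0.24,\,1)$. Let $h(x)=x$, $R=1.528$ and $\beta=0.4-\lambda$, so that $\Lambda+\beta=1$. Consider the problem with $\tau$ transitions left and zero terminal value. As $\lambda\downarrow0$, recursion \eqref{vi} at $x=0$ becomes
\[
\Delta^{\tau+1}(0)=1+0.6\,\Delta^\tau(0)-\phi_S(\Delta^\tau(0)),
\]
which gives the following limits.
\[
\begin{array}{c|cccc}
S&\emptyset&\{2\}&\{3\}&\{2,3\}\\\hline
\Delta^1(0)&1&1&1&1\\
\Delta^2(0)&1.5&1.4&1.44&1.4\\
\Delta^3(0)&1.75&1.56&1.528&1.52
\end{array}
\]
The optimal profit in state $(0,1)$ with three transitions left tends to $(R-\Delta^3(0))^+$. So the values of $\{2\}$ and $\{3\}$ tend to $0$, while that of $\{2,3\}$ tends to $0.008$. In the limit, admitting the customer is profitable only if both rates are available. Over a finite horizon, subadditivity therefore fails by an unbounded factor.

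\subsection{A Second Installed Rate}

Consider the average criterion with $\lambda=1$, $R=2$ and a parameter $M\ge3$. Let the rates be $(\frac12,\,1,\,M,\,2M)$, with costs $(0,\,0,\,M-1,\,\frac94M-1)$. Let
\[
h(1)=\tfrac12,\qquad h(2)=\tfrac12M,\qquad h(x)=\tfrac74M-\tfrac1{20}+2M(x-3)\quad(x\ge3).
\]
Apply \eqref{id} with $D(0)=1$, $D(1)=\frac32$ and $D(x)=2$ for $x\ge2$. A policy with finite capacity earns at most $1+\sum_{x\ge1}\pi_xE_{j(x)}(x)$, with equality if the capacity is at least $2$. The numbers $E_j(x)$ are as follows.
\[
\begin{array}{c|cccc}
&j=1&j=2&j=3&j=4\\\hline
x=1&-1/2&0&0&-M/4\\
x=2&-M/2-1/4&(1-M)/2&0&M/4\\
x=3&<0&<0&<0&1/20\\
x\ge4&<0&<0&<0&<0
\end{array}
\]
Hence $g_{\{3\}}=g_{\{2,3\}}=1$. The policy with capacity $2$, $j(1)=2$ and $j(2)=4$ shows that
\[
g_{\{2,3,4\}}\ge1+\frac M{16M+4}>1+\frac1{20}.
\]
Under menu $\{3,4\}$, the states $x\ge2$ contribute at most $\pi_2\bigl(E_{j(2)}(2)+\frac1{40M}\bigr)\le\pi_1/7$. The whole sum can then be positive only if $j(1)=3$, in which case $\pi_1\le1/M$. Thus
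\[
g_{\{3,4\}}\le1+\frac1{7M}.
\]
Once rate $3$ is installed, rate $2$ adds nothing and rate $4$ adds at most $1/(7M)$, but together they add more than $1/20$. So $S\mapsto\epsilon_S$ is not submodular. Relative to a system with two rates, subadditivity fails by an unbounded factor.

By \eqref{capform}, this example also has $N_{\{3,4\}}=3$ and $N_{\{2,3,4\}}\le2$. Adding rate $2$ therefore lowers the admission threshold. The inequalities $\Delta_{\{3,4\}}(2)<R<\Delta_{\{2,3,4\}}(2)$ are strict, so the same happens for small $\beta>0$.

\section{Conclusions and Extensions}\label{sec:concl}

In an $M/M/s$ queue with one customer class and one installed rate, faster rates can be screened one at a time. Over an infinite horizon, the sum of their separate values bounds the value of any combination. For one server and average profit, the rejection probability of the existing system further limits how much a whole menu can improve on its best member.

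Theorem \ref{thm:one} relies on the geometric stationary distribution of the single server queue. We have not determined its analog for several servers or under discounting.

The proof of Lemma \ref{lem:key} uses the fact that the inflexible system has a single admission threshold. With several customer classes or with dynamic prices it has many. It would be useful to bound the complementarity between rates in such systems in terms of the spread of the rewards.

Finally, a cost for switching would make the rate in use part of the state. An intermediate rate could then act as a step toward a faster one, which is a source of cooperation that our model does not have.

\begin{thebibliography}{99}
\bibitem[Adusumilli and Hasenbein(2010)]{AH} K. M. Adusumilli and J. J. Hasenbein. Dynamic admission and service rate control of a queue. \emph{Queueing Systems}, 66, 2010.
\bibitem[Ata and Shneorson(2006)]{AS} B. Ata and S. Shneorson. Dynamic control of an M/M/1 service system with adjustable arrival and service rates. \emph{Management Science}, 52, 2006.
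\bibitem[Bergquist and Elmachtoub(2023)]{BE} J. Bergquist and A. N. Elmachtoub. Static pricing guarantees for queueing systems. arXiv:2305.09168, 2023.
\bibitem[Besbes et al.(2022)]{BES} O. Besbes, A. N. Elmachtoub, and Y. Sun. Static pricing: Universal guarantees for reusable resources. \emph{Operations Research}, 70, 2022.
\bibitem[Bhargav et al.(2024)]{BGS} J. Bhargav, M. Ghasemi, and S. Sundaram. Optimal sensor and actuator selection for factored Markov decision processes: Complexity, approximability and algorithms. arXiv:2407.07310, 2024.
\bibitem[\c{C}il et al.(2009)]{Cil} E. B. \c{C}il, E. L. \"Ormeci, and F. Karaesmen. Effects of system parameters on the optimal policy structure in a class of queueing control problems. \emph{Queueing Systems}, 61, 2009.
\bibitem[Crabill(1972)]{Crabill} T. B. Crabill. Optimal control of a service facility with variable exponential service times and constant arrival rate. \emph{Management Science}, 18, 1972.
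\bibitem[Dimitrakopoulos and Burnetas(2012)]{DB} Y. Dimitrakopoulos and A. Burnetas. The value of service rate flexibility in an M/M/1 queue with admission control. arXiv:1205.4315, 2012. Also \emph{IISE Transactions}, 49, 2017. Result numbers refer to the arXiv text.
\bibitem[Feige(2009)]{Feige} U. Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM Journal on Computing}, 39, 2009.
\bibitem[George and Harrison(2001)]{GH} J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. \emph{Operations Research}, 49, 2001.
\bibitem[Hart and Nisan(2017)]{HN} S. Hart and N. Nisan. Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory}, 172, 2017.
\bibitem[Howard(1960)]{Howard} R. A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem[Kanavetas et al.(2026)]{KKS} O. Kanavetas, C. M. P. Koopmans, and F. M. Spieksma. The value of temporary control for the M/M/1 queue. arXiv:2605.31573, 2026.
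\bibitem[Kim and Randhawa(2018)]{KR} J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. \emph{Operations Research}, 66, 2018.
\bibitem[Koole(2007)]{Koole} G. Koole. Monotonicity in Markov reward and decision chains: Theory and applications. \emph{Foundations and Trends in Stochastic Systems}, 1, 2007.
\bibitem[Lehmann et al.(2006)]{LLN} B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 55, 2006.
\bibitem[Lippman(1975)]{Lippman} S. A. Lippman. Applying a new device in the optimization of exponential queuing systems. \emph{Operations Research}, 23, 1975.
\bibitem[Naor(1969)]{Naor} P. Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37, 1969.
\bibitem[Qu and Varma(2026)]{QV} T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.
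\bibitem[Simchi-Levi and Wei(2012)]{SW} D. Simchi-Levi and Y. Wei. Understanding the performance of the long chain and sparse designs in process flexibility. \emph{Operations Research}, 60, 2012.
\bibitem[Strauch(1966)]{Strauch} R. E. Strauch. Negative dynamic programming. \emph{Annals of Mathematical Statistics}, 37, 1966.
\bibitem[Wierman et al.(2012)]{WAT} A. Wierman, L. L. H. Andrew, and A. Tang. Power-aware speed scaling in processor sharing systems: Optimality and robustness. \emph{Performance Evaluation}, 69, 2012.
\bibitem[Yom-Tov and Chan(2021)]{YC} G. B. Yom-Tov and C. W. Chan. Balancing admission control, speedup, and waiting in service systems. \emph{Queueing Systems}, 97, 2021.
\end{thebibliography}

\end{document}
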